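# ON THE RATIO OF THE MAXIMAL TO THE CURRENT DEVIATION OF WEIGHTED EMPIRICALS BASED ON INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

For independent random variables $X_1,X_2,\dots$ with continuous distribution functions $F_j$, and real numbers $w_1\neq0,w_2,\dots$, let $K_n=\sup_x|\sum_1^n w_j(I[X_j\le x]-F_j(x))|$ and $D_n=\max_{N\le n}K_N$. We ask how much larger than $K_n$ the maximum $D_n$ can be. For bounded weights, $\limsup D_n/(K_n\log\log n)\le 1/\pi$ almost surely, whatever the continuous $F_j$. When $w_j\equiv1$, the value $1/\pi$ is attained by suitable $F_j$, whereas identical distributions give exactly $1/(2\pi)$. For arbitrary weights, the probability that $K_n$ ever falls to a level $b$ after reaching a level $a$ is at most $Ce^{-ca/b}$, and $P[\inf_{N\ge n}K_N\le b]\le C\exp(-cEK_n^2/b^2)$, with universal constants.

*AMS subject classifications.* Primary 60F15; Secondary 60E15, 62G30.

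*Key words and phrases.* Weighted empiricals, independent non-identically distributed, small deviations, rate of escape, iterated logarithm.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent real random variables whose distribution functions $F_j$ are *continuous*, and let $w_1\ne0,w_2,\dots$ be real numbers. These assumptions hold throughout. Writing $I$ for indicators and $\|\cdot\|$ for the supremum norm, put

$$\xi_j(x)=w_j(I[X_j\le x]-F_j(x)),\qquad Z_n=\sum_1^n\xi_j,\qquad K_n=\|Z_n\|,\qquad D_n=\max_{N\le n}K_N .$$

Put also $m_n=(EK_n^2)^{1/2}$, $w_n^*=\max_{j\le n}|w_j|$ and $LL\,u=\log\log\max(u,e^e)$. Since $Z_n$ jumps by $w_j$ at $X_j$,

$$K_n\ge w_n^*/2>0\quad\text{w.p. }1.\tag{1}$$

Singh (1975) obtained an exponential bound for $D_n$. He asked whether, for unit weights, $K_n$ satisfies the Dvoretzky–Kiefer–Wolfowitz inequality and the bounded law of the iterated logarithm. These questions were answered by Bretagnolle (1981) and Marcus and Zinn (1984). Singh also remarked, in closing, that $D_n$ might greatly exceed $K_n$. We determine by how much.

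If $w_j\equiv1$ and the $X_j$ are *identically* distributed, the Chung–Smirnov law (Chung (1949)) and a theorem of Mogul'skii (1979) give

$$\limsup\frac{K_n}{(n\,LL\,n)^{1/2}}=\frac1{\sqrt2},\qquad \liminf\frac{K_n}{(n/LL\,n)^{1/2}}=\frac{\pi}{\sqrt8}\quad\text{w.p. }1,\tag{2}$$

whence $\limsup D_n/(K_nLL\,n)\le2/\pi$. This argument is not available in general. The upper bounds just cited are on the scale $(\sum_1^n w_j^2)^{1/2}$, on which there is no lower bound: if the $X_j$ lie in disjoint intervals and $w_j\equiv1$, then $D_n\le1$. Nevertheless the ratio obeys a universal law, and identical distributions are not the worst case.

**THEOREM 1.** (i) *There is a universal constant $C$ such that, for any weights, w.p. 1 either $D_n$ is bounded or*

$$\limsup \frac{D_n}{K_n\,LL\,D_n}\le C.\tag{3}$$

(ii) *If $\sup_j|w_j|<\infty$, then*

$$\limsup\frac{D_n}{K_n\,LL\,n}\le\frac1\pi\quad\text{w.p. }1.\tag{4}$$

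(iii) *Let $w_j\equiv1$. There are continuous $F_1,F_2,\dots$ for which equality holds in (4) w.p. 1. If $F_1=F_2=\cdots$, the lhs of (4) equals $1/(2\pi)$ w.p. 1.*

The upper bounds come from the following inequalities.

**THEOREM 2.** *There are universal constants $c,C>0$ such that, for any weights, all $n\ge1$ and all $a,b,r>0$,*

$$P[K_N\le b\text{ for some }N\ge n]\le C\exp(-c\,m_n^2/b^2),\tag{5}$$

$$P[D_N\ge a\text{ and }K_N\le b\text{ for some }N\ge1]\le C\exp(-c\,a/b),\tag{6}$$

$$P[D_n\ge rK_n]\le Ce^{-cr}.\tag{7}$$

*Moreover, for each $0<\kappa<\pi$ there are $\delta>0$ and $C_\kappa$, depending only on $\kappa$, such that*

$$\text{lhs of (6)}\le C_\kappa\exp(-\kappa a/b)\qquad\text{whenever }\sup_j|w_j|\le\delta b.\tag{8}$$

Inequality (5) measures $K_N$ against the true size $m_n$ of $K_n$, which can be much smaller than $(\sum_1^n w_j^2)^{1/2}$ and much larger than the standard deviation of any $Z_n(x)$. We know of no earlier bound of this form for arbitrary continuous $F_j$, even at the single time $N=n$.

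## 2. Proofs of Theorems

The letters $c,C$ denote positive universal constants which may change from line to line. We first deduce (i) and (ii) of Theorem 1 from Theorem 2. We then prove Theorem 2, and finally (iii).

Suppose that the lhs of (6) is at most a constant times $e^{-\kappa a/b}$ for all $a$ and all large $b$. By Theorem 2 this holds with $\kappa=c$ for any weights, and with any $\kappa\in(0,\pi)$ for bounded weights. Take $\rho>1$, $a_k=\rho^k$ and $b_k=\kappa a_k/(\rho\log k)$. The corresponding probabilities are $O(k^{-\rho})$. By the Borel–Cantelli lemma, w.p. 1 for all large $k$, the inequalities $a_k\le D_n<a_{k+1}$ imply $K_n>b_k$, and hence $D_n/K_n\le\rho^2\kappa^{-1}\log k$.

Since $\log k\sim LL\,D_n$ and $\rho$ is arbitrary, the lhs of (3) is at most $1/\kappa$ when $D_n\to\infty$. This proves (i). It also proves (ii), because $D_n\le nw_n^*$ and because, by (1), $D_n/K_n$ is bounded if $D_n$ is.

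**Tools.** All suprema below reduce to countable ones. By the Hoffmann-Jørgensen inequality (Ledoux and Talagrand (1991), Proposition 6.8), there are universal $A_0\ge1$ and $p_0\in(0,1)$ with the following property. If $U$ is a finite sum of independent symmetric random functions (or variables), each bounded by 2, then

$$E\|U\|^2>A_0\quad\text{implies}\quad P[\|U\|>6]\ge p_0.\tag{9}$$

Define $\gamma\in(0,1)$ by $e^{-\gamma}=1-\frac12p_0(1-e^{-1})$. For symmetric $U$, fixed $h$ and any seminorm $\psi$, the triangle inequality gives

$$P[\psi(U+h)>6]\ge\tfrac12P[\psi(U)>6].\tag{10}$$

Next let $\zeta_1,\dots,\zeta_n$ be independent centered processes with $|\zeta_j(t)|\le\beta$ and $\sum_jE\zeta_j(t)^2\le s^2$ for all $t$. Put $\Gamma=\max_{N\le n}\sup_t|\sum_1^N\zeta_j(t)|$. Theorem 1.1 of Klein and Rio (2005), with $N$ included in the index, implies

$$P[\Gamma\ge2u]\le\exp\{-u^2/(2s^2+7\beta u)\}\qquad(u\ge E\Gamma).\tag{11}$$

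If there is only one $t$, Bernstein's maximal inequality gives

$$P[\Gamma\ge u]\le2\exp\{-u^2/(2s^2+\beta u)\}\qquad(u>0).\tag{12}$$

Note also that $\operatorname{Var}Z_n(x)\le m_n^2$ and, by Doob's inequality, $ED_n\le2m_n$.

For right-continuous $f$, let $\nu_u(f)$ be the largest number of disjoint intervals $(x,y]$ with $|f(y)-f(x)|>u$. The end points may be taken rational. Clearly $\nu_6(f-g)\le\nu_3(f)+\nu_3(g)$.

Let $(X_j')$ be an independent copy of $(X_j)$. Put $\Lambda_j=[X_j\wedge X_j',X_j\vee X_j')$ and $\varepsilon_j=\operatorname{sign}(X_j'-X_j)$. The $\varepsilon_j$ are independent fair signs, independent of the $\Lambda_j$, and w.p. 1 all end points are distinct. For a finite set $H$ of indices put

$$Z^H=\sum_{j\in H}\xi_j,\qquad \tilde Z^H=\sum_{j\in H}\varepsilon_jw_jI_{\Lambda_j}.$$

As $\tilde Z^H$ is the difference of two independent copies of $Z^H$, every fixed right-continuous $h$ satisfies

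$$\big(E\exp\{-\nu_3(Z^H+h)\}\big)^2\le E\exp\{-\nu_6(\tilde Z^H)\}.\tag{13}$$

*In Lemmas 1–3 we assume that $|w_j|\le2$ for all $j$.*

**LEMMA 1.** *Partition the line into at most $k$ intervals, called cells, and let $q_j$ be the probability that $X_j$ and $X_j'$ lie in different cells. Then, with a universal $c_1>0$,*

$$E\exp\{-\nu_6(\tilde Z^H)\}\le\exp\Big(k-c_1\sum_{j\in H}w_j^2q_j\Big).$$

PROOF. Condition on the $\Lambda_j$. Call $j\in H$ *crossing* if the end points of $\Lambda_j$ lie in different cells, and let $V$ be the sum of $w_j^2$ over crossing $j$.

For each cell, list the crossing indices whose left end points lie in it, in increasing order of these points. Cut the list into consecutive runs with $A_0<\sum w_j^2\le A_0+4$, leaving a remainder with $\sum w_j^2\le A_0$. The total number $R$ of runs is at least $V/(A_0+4)-k$. Condition also on the signs of all indices not in a run, and order the runs from left to right.

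To a run attach the interval $(x,y]$, where $y$ is its last left end point and $x$ lies just below its first left end point, above all smaller end points. These intervals are disjoint. The right end points of the run lie beyond $y$, and so do all end points of later runs. Hence, given the signs of earlier runs, $\tilde Z^H(y)-\tilde Z^H(x)$ is a constant plus the sum of $\varepsilon_jw_j$ over the run. By (9) and (10), its modulus exceeds 6 with conditional probability at least $p_0/2$.

Thus, with $s=\gamma/(A_0+4)$, the conditional expectation of $\exp\{-\nu_6(\tilde Z^H)\}$ is at most $e^{-\gamma R}\le e^{k-sV}$. Finally, since $sw_j^2\le1$,

$$Ee^{-sV}=\prod_{j\in H}\{1-q_j(1-e^{-sw_j^2})\}\le\exp\Big(-\frac s2\sum_{j\in H}w_j^2q_j\Big).\qquad\square$$

The next lemma shows that one integer controls the oscillations, the size and the covariance of $Z_n$.

**LEMMA 2.** *There are nonrandom integers $M_n\ge1$, with $M_1=1$, such that:*

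(a) $m_n^2\le CM_n$;

(b) $E\exp\{-\nu_3(Z_n)\}\le Ce^{-cM_n}$;

(c) *there are a set $T$ of at most $CM_n$ points and a map $x\mapsto x^*$ of the line into $T$ with $\operatorname{Var}(Z_n(x)-Z_n(x^*))\le C$ for all $x$.*

PROOF. Let $A=A_0^{1/2}+16c_1^{-1/2}+1$, and choose $\mu_j$ with $F_j(\mu_j)=\frac12$. List $1,\dots,n$ in nondecreasing order of $\mu_j$. Cut the list into consecutive nonempty groups $H_1,\dots,H_M$, closing the group $H_i$ as soon as

$$s_i=(E\|\tilde Z^{H_i}\|^2)^{1/2}$$

reaches $A$ or the list ends. Then $s_i\le A+2$ for all $i$, and $s_i\ge A$ for $i<M$. Set $M_n=M$ and $\tilde Z=\sum_i\tilde Z^{H_i}$.

Let $t_0=-\infty$, $t_M=\infty$ and $t_i=\max_{j\in H_i}\mu_j$ for $0<i<M$. The cells $J_i=(t_{i-1},t_i]\cap\mathbb R$, some possibly empty, partition the line. For $j\in H_i$ let $o_j=P[X_j\notin J_i]$, and put

$$v_i=\sum_{j\in H_i}w_j^2o_j,\qquad v=\sum_iv_i .$$

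For $j\in H_i$ we have $F_j(t_{i-1})\le\frac12\le F_j(t_i)$. Hence $q_j\ge o_j/2$ for this partition. Also, evaluating $E\tilde Z^{H_i}(t)^2=2\sum_{H_i}w_j^2F_j(t)(1-F_j(t))$ at $t_{i-1}$ and $t_i$ gives $v_i\le2s_i^2$. Thus $v\le CM$.

Write $\tilde Z^{H_i}=U_i+W_i$, where $U_i$ consists of the terms for which both $X_j$ and $X_j'$ lie in $J_i$. Then $U_i$ is a sum of independent symmetric terms and vanishes outside $J_i$. By Jensen's inequality over the signs, $E\|U_i\|^2\le s_i^2$.

Given the $\Lambda_j$, any sum of terms $\varepsilon_jw_jI_{\Lambda_j}$ is a difference of two partial sum processes, ordered by left and by right end points. By Doob's inequality its norm has conditional second moment at most $16\sum w_j^2$. An index $j\in H_i$ contributes to $W_i$ with probability at most $2o_j$, so

$$E\|W_i\|^2\le32v_i,\qquad E\Big\|\sum_iW_i\Big\|^2\le32v.\tag{14}$$

(a) By Jensen's inequality, (14) and the disjointness of the supports of the $U_i$,

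$$m_n^2\le E\|\tilde Z\|^2\le2\sum_is_i^2+64v\le CM.$$

(b) By (13) it suffices to bound $E\exp\{-\nu_6(\tilde Z)\}$. If $v\ge4M/c_1$, Lemma 1 gives the bound $e^{-M}$. Otherwise at least $M/2-1$ indices $i<M$ have $v_i\le8/c_1$. For these, (14) and the choice of $A$ give $E\|U_i\|^2>A_0$, so that $P[\|U_i\|>6]\ge p_0$ by (9).

For such $i$ let $\psi_i(f)=\sup_{x,y\in J_i}|f(y)-f(x)|$. Since $U_i(t_i)=0$, we have $\psi_i(U_i)\ge\|U_i\|$. Condition on all $\Lambda_j$ and on the signs occurring in $\sum_lW_l$. On $J_i$ the function $\tilde Z$ is then $U_i$ plus a fixed function. So the events $[\psi_i(\tilde Z)>6]$ are conditionally independent, and by (10) their conditional probabilities are at least

$$\tfrac12P[\|U_i\|>6\mid\Lambda_j,\ j\in H_i].$$

These lower bounds are independent random variables with means at least $p_0/2$. As $\nu_6(\tilde Z)$ is at least the number of events that occur, $E\exp\{-\nu_6(\tilde Z)\}\le e^{-\gamma(M/2-1)}$.

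(c) The measure $B\mapsto\sum_i\sum_{j\in H_i}w_j^2P[X_j\in B\setminus J_i]$ is nonatomic and has mass $v$. Subdivide the cells into at most $M+v$ intervals of measure at most 1. Choose a point in each, and let $x^*$ be the point chosen in the interval containing $x$. If $x\in J_i$, the indices outside $H_i$ contribute at most 1 to $\operatorname{Var}(Z_n(x)-Z_n(x^*))$, and those in $H_i$ contribute at most $2s_i^2$. $\square$

**LEMMA 3.** *For each $n$, $P[K_N\le1\text{ for some }N\ge n]\le Ce^{-cM_n}$.*

PROOF. We show that the number of oscillations is likely to double before $K_N$ can fall to 1. Condition on $X_1,\dots,X_n$, and suppose that $\nu_3(Z_n)\ge k\ge1$. Choose measurably $k$ disjoint intervals $(x,y]$ over which the increments of $Z_n$ exceed 3 in modulus. Let $g$ equal the sign of the increment on each of them and 0 elsewhere, and put

$$S_N=\int g\,dZ_N=\sum_1^Nw_j\Big(g(X_j)-\int g\,dF_j\Big).$$

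Then $S_n>3k$, whereas $K_N\le1$ implies $S_N\le2k$.

The end points define a partition into at most $3k$ cells. For this partition and $j>n$ we have $\operatorname{Var}g(X_j)\le2q_j$. Let $n'$ be the first $N>n$ with $\sum_{n+1}^Nw_j^2q_j\ge9k/c_1$, or $n'=\infty$ if there is none. The increments of $S_N$ between $n$ and $n'$ are bounded by 4 and have total variance at most $Ck$. By (12), the probability that $K_N\le1$ for some finite $N\in[n,n']$ is at most $2e^{-ck}$.

If $n'<\infty$, Lemma 1 and (13), with $h=Z_n$, give $E\exp\{-\nu_3(Z_{n'})\}\le e^{-3k}$. So $\nu_3(Z_{n'})\ge2k$ except with probability $e^{-k}$.

Repeat the argument at the stopping time $n'>n$ with $2k$ in place of $k$, and so on. Summing the exceptional probabilities over $k,2k,4k,\dots$ yields

$$P[K_N\le1\text{ for some }N\ge n\mid X_1,\dots,X_n]\le C\exp\{-c\,\nu_3(Z_n)\}.$$

This is trivially true also when $\nu_3(Z_n)=0$. We may take $c\le1$, and then Jensen's inequality and Lemma 2(b) finish the proof. $\square$

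PROOF OF (5), (6) AND (7). In (5) and (6) take $b=1$, by scaling. If $j_0$ is the first index with $|w_{j_0}|>2$, then $K_N>1$ for all $N\ge j_0$, by (1). So the lhs of (5) vanishes if $j_0\le n$, and replacing $w_j$ by 0 for $j\ge j_0$ decreases neither probability. Thus we may assume that $|w_j|\le2$ for all $j$. Now (5) follows from Lemmas 3 and 2(a).

For (6) we may suppose that $a$ is large. We may also restrict $N$ to $N\le\bar n$, provided the bound does not depend on $\bar n$. Let $C_1\ge1$ be a large universal constant, and let $n$ be the largest integer not exceeding $\bar n$ with $M_n\le C_1a$. By Lemma 2(a), and by Lemma 3 applied at $n+1$ if $n<\bar n$,

$$m_n^2\le Ca,\qquad P[K_N\le1\text{ for some }n<N\le\bar n]\le Ce^{-4a}.\tag{15}$$

For large $a$ we have $ED_n\le a/2$, so (11) gives $P[D_n\ge a]\le e^{-ca}$. This proves (6).

For (7) we may suppose that $r\ge16$. Let $b=\max(m_nr^{-1/2},w_n^*/2)$. By (5) and (1), $P[K_n<b]\le Ce^{-cr}$. By (11) with $u=rb/2$, $s^2=rb^2$ and $\beta=2b$, we get $P[D_n\ge rb]\le e^{-r/36}$. $\square$

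Two more lemmas are needed for the constant $\pi$.

**LEMMA 4.** *For $0<\theta<\pi/2$ there are $\eta\in(0,1)$ and $C_\theta$ with the following property. Let $S_1,\dots,S_k$ be independent, with $v_l=\operatorname{Var}S_l\le\eta^2$. Suppose each $S_l$ is a finite sum of independent variables, each ranging over an interval of length at most $\eta$. Then, for all numbers $h_1,\dots,h_k$,*

$$P[\,|S_1+\dots+S_l-h_l|\le1+\eta\text{ for all }l\le k]\le C_\theta\exp\Big(-\frac{\theta^2}2\sum_1^kv_l\Big).$$

PROOF. Fix $\tau\in(\theta,\pi/2)$ and $d\in(1,\pi/(2\tau))$. Let $\phi(u)=\cos\tau u$ for $|u|\le\pi/(2\tau)$, and $\phi(u)=0$ otherwise. Let $\tilde S$ be the difference of two independent copies of $S_l$. Then $E\tilde S^2=2v_l$ and $E\tilde S^4\le12v_l^2+2\eta^2v_l\le14\eta^2v_l$.

For $|u|\le d$ we have $\phi(u)\ge\cos\tau d>0$ and

$$\phi(u+\tilde S)\le\cos\tau(u+\tilde S)+I[\,|\tilde S|>\pi/(2\tau)-d\,].$$

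By symmetry, Taylor's formula and Markov's inequality, there is $C'=C'(\tau,d)$ such that

$$E\phi(u+\tilde S)\le\phi(u)(1-\tau^2v_l+C'\eta^2v_l)\le\phi(u)e^{-\theta^2v_l},$$

provided $\eta$ is small. We also require that $1+2\eta\le d$.

Let $f\ge0$ vanish outside $[-d,d]$. On that interval $2f(u)f(u')\le f(u)^2\phi(u')/\phi(u)+f(u')^2\phi(u)/\phi(u')$. Hence

$$\int\{Ef(u-S_l)\}^2du=E\int f(u)f(u+\tilde S)\,du\le e^{-\theta^2v_l}\int f^2.\tag{16}$$

By translation, (16) holds whenever $f$ is supported in an interval of length $2d$.

Let $S_0$ be uniform on $[-\eta,\eta]$ and independent of the rest. Let $f_l$ be the density of $S_0+\dots+S_l$ restricted to the event that $|S_0+\dots+S_i-h_i|\le d$ for $1\le i\le l$. By (16), $\int f_l^2\le e^{-\theta^2v_l}\int f_{l-1}^2$. The probability in the lemma is at most $\int f_k\le(2d\int f_k^2)^{1/2}$, so $C_\theta=(d/\eta)^{1/2}$ serves. $\square$

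**LEMMA 5.** *For $0<\lambda<\pi/2$ there are $\delta_0>0$ and $C_\lambda$ with the following property. Suppose $|w_j|\le\delta_0$ for all $j$. Fix $x$ and $N\le n$, and let $Y=\sum_1^N\pm\xi_j(x)$ with any nonrandom signs. Then*

$$E\Big(e^{\lambda Y}I\big[\min_{N\le i\le n}K_i\le1\big]\Big)\le C_\lambda(1+m_n^2)^2 .$$

PROOF. Fix $\theta\in(\lambda,\pi/2)$ and take $\eta$ from Lemma 4. Choose $\delta_0\le\eta$ with $e^{\lambda\delta_0}\le\min(2,\theta/\lambda)$.

Call $j\le N$ *active* if $0<F_j(x)<1$. If no index is active, then $Y=0$ and there is nothing to prove. For active $j$, realize $X_j$ as $B_jL_j+(1-B_j)R_j$, with $B_j,L_j,R_j$ independent. Here $B_j$ is Bernoulli with mean $F_j(x)$, and $L_j$ and $R_j$ have the conditional laws of $X_j$ given $X_j\le x$ and given $X_j>x$. Let $\mathcal G$ be generated by the $L_j$, the $R_j$ and all remaining observations, including those with $j>N$. The $B_j$ are independent of $\mathcal G$, and $Y$ is a function of them.

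Put $v=\operatorname{Var}Z_N(x)\le m_n^2$. List the active indices in increasing order of the $L_j$, which are distinct w.p. 1. Cut the list into runs, closing a run when its sum of $\operatorname{Var}(w_jB_j)$ reaches $\eta^2/4$ or the list ends. Each such sum is at most $\eta^2/2$, and the number of runs is $k\le1+4m_n^2/\eta^2$. Let $y_l$ be the largest $L_j$ in the $l$th run, and $S_l$ the sum of $w_jB_j$ over that run. Since $y_l\le x$,

$$Z_N(y_l)-(S_1+\dots+S_l)\quad\text{is }\mathcal G\text{-measurable}.\tag{17}$$

Given the $L_j$, the vectors $V_i=(Z_i(y_l)-Z_N(y_l))_{l\le k}$, $N\le i\le n$, form a martingale in Euclidean $\mathbb R^k$ whose last term has second moment at most $km_n^2$. Record $V_N=0$, and thereafter record $V_i$ whenever its distance from the last recorded vector exceeds $\eta$. The recorded vectors are $\mathcal G$-measurable. By the orthogonality of martingale increments their number $\mathcal N$ satisfies

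$$E\mathcal N\le1+\eta^{-2}(1+4m_n^2/\eta^2)m_n^2.\tag{18}$$

Each $V_i$ is within $\eta$ of a recorded vector. So, given $\mathcal G$, (17) shows that $[\min_{N\le i\le n}K_i\le1]$ is covered by $\mathcal N$ events of the kind in Lemma 4.

Now tilt the law of the $B_j$ by the density $e^{\lambda Y}/Ee^{\lambda Y}$. They remain independent. Tilting a Bernoulli variable $B$ by $e^{tB}$ multiplies its variance by a factor between $e^{-|t|}$ and $e^{|t|}$. Hence Lemma 4 applies under the tilted law, and gives each of the $\mathcal N$ events probability at most

$$C_\theta\exp(-\tfrac12\theta^2e^{-\lambda\delta_0}v).$$

The same variance bound, applied to the second derivative of the cumulant generating function, gives $Ee^{\lambda Y}\le\exp(\frac12\lambda^2e^{\lambda\delta_0}v)$. By the choice of $\delta_0$, the product of these two bounds is at most $C_\theta$. The expectation in the lemma is therefore at most $C_\theta E\mathcal N$, and (18) completes the proof. $\square$

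PROOF OF (8). Take $b=1$. Choose $\lambda<\pi/2$ and $\alpha\in(0,\frac14)$ with $\lambda(2-5\alpha)>\kappa$, and put $\delta=\min(\delta_0,\alpha/200)$. We may suppose that $a$ is large in terms of $\kappa$. Define $n$ as in the proof of (6). By (15) it suffices to consider $N\le n$.

Take $T$ from Lemma 2(c), so that $T$ has at most $Ca$ points, and let

$$\Gamma=\max_{N\le n}\ \sup_{x\text{ rational}}|Z_N(x)-Z_N(x^*)|.$$

The summands here are bounded by $\delta$, their total variance is at most $C$, and $E\Gamma\le4m_n\le\alpha a/2$. By (11), $P[\Gamma\ge\alpha a]\le e^{-4a}$.

For each $x\in T$ choose at most $Ca$ division points $0=n_0<n_1<\cdots$, ending at $n$, such that $\operatorname{Var}(Z_{n_{i+1}}(x)-Z_{n_i}(x))\le1$. By (12), outside an event of probability at most $Ca^2e^{-4a}$, we have both $\Gamma<\alpha a$ and

$$|Z_N(x)-Z_{n_i}(x)|<\alpha a\qquad(x\in T,\ n_i\le N\le n_{i+1}).$$

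Suppose that these inequalities hold, and that $K_{N'}\ge a$ and $K_N\le1$ for some $N'\le N\le n$. Some $x\in T$ has $|Z_{N'}(x)|\ge(1-\alpha)a$. Let $n_i$ and $n_l$ be its last division points not exceeding $N'$ and $N$ respectively. Then $|Z_{n_i}(x)|\ge(1-2\alpha)a$ and $|Z_{n_l}(x)|\le1+\alpha a$. Thus $Y=2Z_{n_i}(x)-Z_{n_l}(x)$ satisfies

$$|Y|\ge(2-5\alpha)a-1,\qquad\text{and}\qquad\min_{n_l\le j\le n}K_j\le1.\tag{19}$$

Both $Y$ and $-Y$ have the form required in Lemma 5, with $n_l$ in place of $N$. There are at most $Ca^3$ triples $(x,i,l)$. By Markov's inequality, the probability that (19) holds for one of them is at most a constant depending on $\lambda$ times $a^5e^{-\lambda(2-5\alpha)a}$. This proves (8), and hence Theorem 2. $\square$

It remains to prove (iii) of Theorem 1. Let $G_s(t)$, $s\ge0$, $0\le t\le1$, be either the Kiefer process or the Brownian sheet. These are the continuous centered Gaussian processes with covariances $(s\wedge s')(t\wedge t'-tt')$ and $(s\wedge s')(t\wedge t')$. Put $\sigma=\frac12$ in the first case and $\sigma=1$ in the second, so that $\sigma^2=\max_t\operatorname{Var}G_1(t)$. The classical formulas for the law of $\|G_1\|$ give, in both cases,

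$$P[\|G_1\|\ge u]\le2e^{-u^2/(2\sigma^2)},\qquad \lim_{u\downarrow0}u^2\log P[\|G_1\|\le u]=-\pi^2/8.\tag{20}$$

**LEMMA 6.** *With probability 1, $\liminf\|G_n\|(LL\,n/n)^{1/2}>0$ and*

$$\limsup\frac{\max_{N\le n}\|G_N\|}{\|G_n\|\,LL\,n}=\frac\sigma\pi .$$

PROOF. For $0<s\le t$, the process $G_s-(s/t)G_t$ is independent of $G_t$ and distributed as $\{s(t-s)/t\}^{1/2}G_1$, and $s(t-s)/t\le t/4$. Hence, for $0<\kappa<\pi$,

$$P[\|G_s\|\ge(r+1)\|G_t\|]\le2E\exp\Big(-\frac{2r^2\|G_1\|^2}{\sigma^2}\Big)\le2e^{-\kappa r/\sigma}E\exp\Big(\frac{\kappa^2}{8\|G_1\|^2}\Big).\tag{21}$$

The second step is the arithmetic-geometric mean inequality. The last expectation is finite by (20).

Let $\rho>\sigma/\pi$ and $L=\log k$. Consider $G^{(k)}_s=2^{-k/2}G_{2^ks}$, $0\le s\le2$, and the grid of multiples of $1/\lceil L^5\rceil$. By Lévy's inequality, (20) and (21), each of the following statements fails with a probability summable in $k$:

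- on every grid interval, $G^{(k)}$ stays within $1/L$ of its value at the left end;
- $\|G_t^{(k)}\|\ge\frac12L^{-1/2}$ at all grid points $t\ge1$;
- $\|G_s^{(k)}\|\le(\rho L+1)\|G_t^{(k)}\|$ at all grid points $s\le t$ with $t\ge1$.

Since $LL\,n\sim L$ for $2^k\le n\le2^{k+1}$, the Borel–Cantelli lemma gives the first assertion and the upper bound in the second.

For the lower bound let $n_k=(2k)^k$, $\Delta_k=n_k-n_{k-1}$ and $N_k=n_{k-1}+\Delta_k/2$. Put $U_k=G_{N_k}-G_{n_{k-1}}$ and $V_k=G_{n_k}-G_{N_k}$. Then $U_k+V_k$ and $U_k-V_k$ are independent copies of $\Delta_k^{1/2}G_1$. For $0<\beta<1$ the events

$$\|U_k+V_k\|\le\frac{\pi}{2\beta}(\Delta_k/L)^{1/2},\qquad\|U_k-V_k\|\ge\beta\sigma(\Delta_kL)^{1/2}$$

hold together with probability at least $k^{-\beta^2+o(1)}$, by (20) and the normal tail at a point of maximal variance. Different $k$ give independent events, so both hold for infinitely many $k$.

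By (20), eventually $\|G_{n_{k-1}}\|\le2(n_{k-1}L)^{1/2}=o((\Delta_k/L)^{1/2})$. Hence $\|G_{N_k}\|/\|G_{n_k}\|\ge(\beta^2\sigma/\pi-o(1))L$ along those $k$. As $LL\,n_k\sim L$, it remains to let $\beta\uparrow1$. $\square$

PROOF OF THEOREM 1(iii). By Komlós, Major and Tusnády (1975), independent uniform variables on $[0,1]$ and a Kiefer process $G$ can be constructed so that, with unit weights, $\|Z_n-G_n\|=O(\log^2n)$ w.p. 1. This error is negligible by the first assertion of Lemma 6. The second assertion and the probability integral transformation give the value $1/(2\pi)$ for identical distributions.

To attain $1/\pi$, start with $X_j$ independent and uniform on $[-1,1]$. Let $A_j$ be the closed dyadic interval of length $2^{-j}$ containing $|X_j|$, which is unique w.p. 1. Given $(A_j)_{j\ge1}$, the $X_j$ are independent and uniform on $A_j\cup(-A_j)$. Let $F_j$ be these continuous conditional distribution functions, and form $Z_n$ with them. Put

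$$\Sigma_n(t)=\sum_1^n(I[X_j\le-t]+I[X_j\le t]-1),\qquad0\le t\le1 .$$

If $t\notin A_j$, both $\xi_j(t)$ and $\xi_j(-t)$ equal half the $j$th term of $\Sigma_n(t)$.

For $i<j$ we have $P[A_i\cap A_j\ne\emptyset]\le4\cdot2^{-i}$. So, w.p. 1 for all large $n$, the $A_j$ with $4\log_2n<j\le n$ are disjoint. As $Z_n$ vanishes outside $[-1,1]$, it follows that

$$K_n=\tfrac12\|\Sigma_n\|+O(\log n)\quad\text{w.p. }1 .$$

Apply the strong approximation to the variables $(1+X_j)/2$. Uniformly in $0\le u\le1$, it gives

$$\Sigma_n(1-u)=G_n(u/2)+G_n(1-u/2)+O(\log^2n).$$

The process $G_s(u/2)+G_s(1-u/2)$ has covariance $(s\wedge s')(u\wedge u')$, so it is a Brownian sheet. By Lemma 6 with $\sigma=1$, $\limsup D_n/(K_nLL\,n)=1/\pi$ w.p. 1. By Fubini's theorem this holds with conditional probability 1 for almost every sequence $(A_j)$. Any such sequence supplies the required $F_j$. $\square$

## 3. Remarks

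Continuity cannot be omitted. For fair coin tosses and unit weights, $K_n=0$ infinitely often while $D_n\to\infty$.

Inequality (5) extends the lower bound in (2), up to a constant, to all weights and all continuous $F_j$. If $m_n$ is bounded, then $D_n$ is bounded w.p. 1, since $ED_n\le2m_n$. Otherwise $m_n\uparrow\infty$ and, with a universal $c'>0$,

$$\liminf K_n(LL\,m_n)^{1/2}/m_n\ge c'\quad\text{w.p. }1 .$$

To see this, apply (5) at the first $n$ with $m_n\ge2^k$, taking for $b$ a small multiple of $2^k(\log k)^{-1/2}$, and use the Borel–Cantelli lemma.

The exponential order in (6) and (7) is correct. Take $2k$ uniform variables on $[0,1]$, the first $k$ with weight 1 and the rest with weight $-1$. With probability at least $16^{-k}$, all of them fall in $[0,\frac12]$ and their weights read $1,-1,1,-1,\dots$ from left to right. On this event $K_k\ge k/2$, while $Z_{2k}$ takes only the values 0 and 1.

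The restriction on the weights in (8) cannot be dropped. Precede the variables just described by one of weight $-\frac12$, which is uniform on $[-2,-1]$ with probability $\alpha$ and uniform on $[2,3]$ otherwise. With probability at least $\alpha16^{-k}$ we then have $D_{2k+1}\ge(k-1)/2$ and $K_{2k+1}\le(1+\alpha)/2$. So the constant $c$ in (6) is at most $\log16<\pi$. We have not determined its best value.

Nor does (4) extend to all weights. By (7), $D_n/K_n=O(\log n)$ w.p. 1 for any weights, and this order is attained. Indeed, concatenate blocks of $2k_i$ uniform variables as above, with $k_i=\lceil\frac14\log i\rceil$, $i\ge2$. Multiply the weights of the $i$th block by a number $W_i$ exceeding the sum of the moduli of all earlier weights. Since $\sum16^{-k_i}=\infty$, the alternating event occurs in infinitely many blocks. At the end $n$ of such a block, $K_n\le2W_i$ and $D_n\ge(k_i/2-1)W_i$, and $\log n\sim\log i$.

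Several ingredients have predecessors. Symmetrization of weighted empiricals followed by a maximal inequality, as in (14), is the method of Marcus and Zinn (1984). Cutting a sum into runs to bound a small deviation is classical, and Lemma 4 is a version, uniform in the centering, of estimates of Chung (1948) and Mogul'skii (1974). Its step (16) is Schur's test. The balance of a large against a small deviation in Lemma 6 is in the spirit of Csáki (1980). Rates of escape of infinite-dimensional Brownian motions, the Gaussian counterpart of (5) with stationary increments, were studied by Erickson (1980) and Cox (1982).
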